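# Near-Optimal Top-$m$ Data Values Identification with Shared Model Trainings

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting data by Shapley value requires finding the $m$ most valuable of $n$ data points, and every evaluation of the utility costs one model training. When the values are a function of the data features with bounded kernel norm, the GPGapE algorithm of Lin et al. (2025) needs $\mathcal O(n\log^{d+1}n)$ trainings for the RBF kernel. We propose GPGapR, which lets each training inform all data values and then pools this information through the kernel. Under the assumptions of Lin et al., its bound is never worse than theirs, up to a constant. For a bounded utility, such as validation accuracy, it finds an $(\varepsilon,\delta)$-approximation with $\mathcal O(\varepsilon^{-2}\log(D/\delta))$ trainings, where $D$ is an effective dimension of the kernel. We prove that this rate is worst-case optimal for every kernel, and that unbounded utilities force a linear dependence on $D$. We also identify the complexity of each dataset and vector of values at high confidence, up to constant factors in the cost and in the norm bound. For the RBF kernel and i.i.d. features, our bound at a fixed accuracy *decreases* like $1/n$.

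## 1 Introduction

The Shapley value (SV) is a standard measure of what a data point contributes to a trained model (Ghorbani & Zou, 2019). Estimating it is expensive, because each subset examined requires a new model. Data selection uses only the identities of the $m$ most valuable points, so it may be cheaper than estimating every value.

Lin et al. (2025) model the values as a function in a reproducing kernel Hilbert space (RKHS) and treat each marginal contribution as a bandit reward. Their main theorem bounds the stopping iteration of GPGapE by the infimum of all $u$ with

$$u>1+12\Big(B+R\sqrt{2(\gamma_u+1+\ln(1/\delta))}\Big)^2\sum_{a=1}^n\max\Big(\varepsilon,\frac{\varepsilon+G_a}{3}\Big)^{-2}.\tag{1}$$

Here $B$ bounds the RKHS norm, $R$ is the noise level, $\gamma_u$ is the maximum information gain, and $G_a$ is the gap of point $a$.

Two existing approaches improve on (1). Kernel bandit methods remove the sum over data points, but remain linear in the information gain (Camilleri et al., 2021; Vakili et al., 2021). With bandit feedback, this is essentially unavoidable (Iwazaki, 2026; Ma & Scarlett, 2026). Sample reuse methods for bounded utilities update all $n$ values from one training, but ignore the features (Li & Yu, 2024; Li et al., 2026). **How many trainings are needed when both sources of information are used?**

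We answer this question with the GPGapR algorithm (R for reuse) and with lower bounds for arbitrary algorithms. Table 1 shows the gain. Its last column is the natural scale for data valuation, since the $n$ values sum to at most 1. There, the best earlier bound is improved by a factor of $n$.

| Approach | Any features, fixed $B$ | i.i.d. features, $B,\varepsilon\asymp 1/n$ |
|---|---|---|
| GPGapE | $\varepsilon^{-2}n\ln^{d+1}(n/\varepsilon)$ | $n^3\ln^{d+1}n$ |
| Kernel bandits | $\varepsilon^{-2}\Lambda^{d+\mathcal O(1)}$ | $n^2$ |
| Sample reuse | $\varepsilon^{-2}\ln n$ | $n^2\ln n$ |
| **GPGapR (optimal)** | $\varepsilon^{-2}d\ln\Lambda$ | $n$ |

Table 1: Number of trainings for the RBF kernel on $[0,1]^d$, a utility in $[0,1]$ and constant $\delta$, with $\Lambda=\ln(eB/\varepsilon)$. The middle rows apply existing estimation guarantees to all values.

Our contributions are:

- Proposing GPGapR and proving a gap-dependent bound on its cost that dominates (1) (Theorems 4.1 and 4.2).
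- Deriving a query complexity that is *logarithmic* in the effective dimension for bounded utilities (Proposition 4.3).
- Proving lower bounds for each instance and each kernel, and showing that boundedness is necessary for the logarithmic rate (Theorems 4.4 and 4.5).

## 2 Setting and Preliminaries

### 2.1 Data valuation and Shapley value

Let $N=\{1,\dots,n\}$. A *game* is a utility function $U:2^N\to\mathbb R$. A *marginal contribution* of $i$ is $U(S\cup\{i\})-U(S)$, where $S$ is the set of predecessors of $i$ in a uniformly random ordering of $N$. Its mean is the SV, or data value, $\varphi_i=\varphi_i(U)$. The values sum to $U(N)-U(\emptyset)$.

A *query* is one evaluation of $U$, so a marginal contribution costs two queries. We write $\tau$ for the number of queries made by an algorithm, with $\tau=\infty$ if it does not stop.

### 2.2 Settings

Point $i$ has a known feature $z_i\in\mathcal Z$, and features may coincide. Let $k$ be a positive semidefinite kernel with $k(z,z)\le1$. Put $\psi(z)=k(z,\cdot)$ and $\psi_i=\psi(z_i)$. For $g$ in the RKHS, write $g_i=g(z_i)$ and $\|g\|_N^2=\sum_{i\in N} g_i^2$.

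**Assumption 2.1.** For known $B,R>0$ and $V\in(0,\infty]$:

1. $\varphi_i=f(z_i)$ for some $f$ with $\|f\|_k\le B$.
2. Each marginal contribution, minus its mean, is $R$-sub-Gaussian.
3. If $V<\infty$, then $U$ takes values in $[0,V]$.

We call such games *admissible*. The case $V=\infty$ is the setting of Lin et al. Their main example, validation accuracy, has $V=R=1$. Condition 2 is automatic when $R\ge V$.

Fix $1\le m<n$, $0\le\varepsilon\le B$ and $0<\delta\le1/2$. For the analysis, label the points so that $\varphi_1\ge\dots\ge\varphi_n$, with ties allowed. For $i\le m<j$, define

$$G_i=\varphi_i-\varphi_{m+1},\qquad G_j=\varphi_m-\varphi_j,\qquad \Delta_{ij}=\max(\varepsilon,\varphi_i-\varphi_j),\qquad\Delta=\Delta_{m,m+1}.$$

**Definition 2.2.** A set $\hat S$ of size $m$ is *correct* if $\varphi_i\ge\varphi_m-\varepsilon$ for all $i\in\hat S$. It is *pairwise correct* if $\varphi_i\ge\varphi_j-\varepsilon$ for all $i\in\hat S$ and $j\notin\hat S$. An algorithm is *(pairwise) $\delta$-correct* if, on every admissible game, it returns a set that is not (pairwise) correct with probability at most $\delta$.

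The first notion is that of Lin et al. The second implies it, and is the property tested by the stopping rule of GPGapE.

**Effective dimension.** For a set $A$ of points, let $D_A(\rho)$ be the largest size of a subset in which each $\psi(z)$ has distance at least $\rho$ from the span of the others. Let $P_A(\rho)$ be the largest size of a subset whose vectors $\psi(z)$ have pairwise distances at least $\rho$. Then $D_A(\rho)\le P_A(\rho)\le|A|$.

The letters $c,C$ denote positive universal constants. The RBF kernel is $\exp(-\|z-z'\|_2^2/(2\ell^2))$ on $[0,1]^d$. Constants $c',C'$ may depend on $d$, $\ell$ and the density bound in Proposition 4.3.

## 3 Related Works

**SV approximation.** Using one training to update all values goes back at least to Jia et al. (2019); see also Wang & Jia (2023). Li & Yu (2024) introduced the distribution of subset sizes that we use. Their coordinate-wise analysis gives the third row of Table 1 for small $\varepsilon$. Our sketch (2) is a centered form of the unbiased estimator of Li et al. (2026). Covert et al. (2024) regress noisy values on features and control an average error. Rundel et al. (2026) place a Gaussian process (GP) on the utility rather than on the values. Uribarri & Matakos (2026) prove lower bounds for exact computation.

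**Top-$m$ SVs identification.** Kariyappa et al. (2024) and Kolpaczki et al. (2025) identify the largest SVs without a model relating values to features. The closest work is Lin et al. (2025), which extends the linear bandit algorithm of Réda et al. (2021). We are not aware of earlier lower bounds for the kernel problem with unrestricted utility queries.

**Kernel bandits.** Janz et al. (2026) determine the information gain of common kernels. The lower bounds of Iwazaki (2026) and Ma & Scarlett (2026) assume that a query observes a single point, so they do not cover our model. Our upper bound for $V=\infty$ follows the experimental design approach of Fiez et al. (2019) and Camilleri et al. (2021). The advance over those works lies in the bounded case and in the lower bounds.

**Borrowed techniques.** We combine ridge weights with robust means as in Camilleri et al. (2021), and accept and reject points as in Bubeck et al. (2013). Our hardness measure is a modulus of continuity in the sense of Donoho (1994). Choosing core sets by determinant maximization follows Kiefer & Wolfowitz (1960). Peeling them off to bound sensitivities follows Varadarajan & Xiao (2012). The lower bounds use standard change-of-measure arguments (Kaufmann et al., 2016), including one from adaptive sensing (Arias-Castro et al., 2013).

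## 4 Top-$m$ Data Values Identification

Sec. 4.1 presents the algorithm and its guarantees, and Sec. 4.2 gives the lower bounds.

### 4.1 GPGapR algorithm

**Sketches.** Suppose $V<\infty$, and let $w_n=\sum_{s=1}^{n-1}(s(n-s))^{-1/2}$. Draw $s\in\{1,\dots,n-1\}$ with probability $1/(w_n\sqrt{s(n-s)})$, and then draw a uniform subset $S$ of size $s$. One query gives the *sketch*

$$X=\frac{n\,w_n}{\sqrt{s(n-s)}}\Big(U(S)-\frac V2\Big)\mathbf 1_S\in\mathbb R^n.\tag{2}$$

All estimates below read a prefix of the same i.i.d. sequence of sketches. A sketch is computed only when it is first needed.

**Gap estimates.** Add a dummy index $0$, with $g_0=\varphi_0=0$ and $e_0=0$, where $e_1,\dots,e_n$ is the standard basis. For $t\ge0$ and $i,j\in N\cup\{0\}$, let

$$W_t(i,j)=\max\Big\{g_i-g_j:\ \textstyle\sum_{a\in N}g_a=0,\ \ B^{-2}\|g\|_k^2+t\|g\|_N^2\le1\Big\}.\tag{3}$$

This is a pseudometric. It is the GP posterior standard deviation of a gap after *every* value is observed with variance $1/t$ and the sum is observed exactly.

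To compute it, project $\psi_i$ orthogonally to $\sum_a\psi_a$, obtaining $\bar\psi_i$. Let $\bar K$ be the Gram matrix of the $\bar\psi_i$. With $x=e_i-e_j$, maximizing over the ellipsoid in (3) gives

$$W_t(i,j)^2=x^\top\Sigma_tx,\qquad \Sigma_t=B^2\bar K(I+tB^2\bar K)^{-1}.$$

The numbers $\varphi_i^0=\langle f,\psi_i-\bar\psi_i\rangle_k$ are known multiples of $U(N)-U(\emptyset)$. Given $t$ and a failure probability $\delta'\le1/e$, put $a=t\Sigma_tx$ and estimate $\varphi_i-\varphi_j$ by

$$\hat G(i,j;t,\delta')=(x-a)^\top\varphi^0+\hat\mu.\tag{4}$$

If $5V^2t\le1$, we set $\hat\mu=0$ and use no sketches. Otherwise, $\hat\mu$ is the median of $\lceil8\ln(1/\delta')\rceil$ averages of $a^\top X$, taken over disjoint blocks of $\lceil20V^2t\rceil$ sketches.

**Rounds.** Round $r\ge1$ uses

$$\varepsilon_r=2^{-r}B,\qquad\alpha_r=\frac{\varepsilon_r}{16},\qquad\rho_r=\frac{\alpha_r}B,\qquad\delta_r=\frac{\delta}{8\min(r,\bar r+1-r)^2}.$$

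Here $\bar r$ is the first round with $2\varepsilon_r\le\varepsilon$, and $\bar r=\infty$ if $\varepsilon=0$.

Fix a maximal set $Z_r\subseteq N$ whose vectors $\psi_i$ have pairwise distances at least $\rho_r$. Give each $i\in N$ a representative $p_r(i)\in Z_r$ within distance $\rho_r$. Rank $Z_r$ in decreasing order of

$$h_r(i)=\min\{t\ge0:W_t(i,0)\le2\alpha_r\}.$$

Denote the rank by $\mathrm{rk}_r(i)\ge1$, and set $\mathrm{rk}_r(0)=1$. The points that are hardest to estimate will receive the largest failure probabilities. None of these objects depends on the observations.

Let $A_r$ be the set of undecided points and $Y_r=p_r(A_r)$. There are two ways to obtain scores $\hat\varphi_i$ for $i\in A_r$.

- *Sketch scores.* For $i\in Z_r$ and $o\in Z_r\cup\{0\}$, let $t_r(i,o)=\min\{t\ge0:W_t(i,o)\le5\alpha_r\}$ and
$$\hat G_r(i,o)=\hat G\Big(i,o;\ t_r(i,o),\ \frac{\delta_r}{5\,\mathrm{rk}_r(i)^2\,\mathrm{rk}_r(o)^2}\Big).$$
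Choose the anchor $o$ that minimizes the prefix length needed for all $i\in Y_r$, and call this length $T_r$. Set $\hat\varphi_i=\hat G_r(p_r(i),o)$. If $V=\infty$, put $T_r=\infty$.

- *Marginal scores.* Let $\mathcal C_r$ be the core set of $Y_r$ at scale $\rho_r$ given by Lemma A.3. For each $j\in\mathcal C_r$, let $\bar y_j$ be the average of $q_r=\lceil24R^2\varepsilon_r^{-2}\ln(2|Z_r|/\delta_r)\rceil$ fresh independent marginal contributions. Set $\hat\varphi_i=\sum_ja_j\bar y_j$, where $a$ is the coefficient vector of $p_r(i)$ in that lemma. The cost is $M_r=2q_r|\mathcal C_r|$.

Both costs are known before the round makes any query.

---

**Algorithm 1** GPGapR

1. Query $U(\emptyset)$ and $U(N)$. Set $A_1=N$, $m_1=m$ and $\hat S=\emptyset$.
2. For $r=1,2,\dots$:
   1. If $T_r\le M_1+\dots+M_r$, compute sketch scores. Otherwise compute marginal scores. Let $\hat\varphi_{(l)}$ be the $l$-th largest score.
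   2. If $r=\bar r$, return $\hat S$ together with the $m_r$ highest-scoring points of $A_r$.
   3. Move to $\hat S$ every $i\in A_r$ with $\hat\varphi_i>\hat\varphi_{(m_r+1)}+2\varepsilon_r$.
   4. Discard every $i\in A_r$ with $\hat\varphi_i<\hat\varphi_{(m_r)}-2\varepsilon_r$.
   5. Let $A_{r+1}$ be the remaining points and $m_{r+1}=m-|\hat S|$.
   6. If $m_{r+1}=0$, return $\hat S$. If $m_{r+1}=|A_{r+1}|$, return $\hat S\cup A_{r+1}$.

---

**Theorem 4.1** (Correctness of GPGapR). GPGapR is pairwise $\delta$-correct.

The proof is in Appendix A.1. To state the cost, suppose $\Delta>0$ and define

$$H_b=\max\Big\{\|g\|_N^{-2}:\ \|g\|_k\le b,\ \ \textstyle\sum_ag_a=0,\ \ g_j-g_i\ge\Delta_{ij}\text{ for some }i\le m<j\Big\},\tag{5}$$

with $H_b=0$ if no such $g$ exists. Thus $H_b^{-1/2}$ is the Euclidean length of the smallest smooth change of the values that closes a gap.

**Theorem 4.2** (Upper bound on the number of queries). Consider an admissible game with $\Delta>0$. Let

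$$H=H_{512B},\qquad D=D_N\Big(\frac{\Delta}{128B}\Big),\qquad P=P_N\Big(\frac{\Delta}{128B}\Big),\qquad r^*=\Big\lfloor\log_2\frac{8B}{\Delta}\Big\rfloor.$$

Let $\kappa=\min\{P,\,1+D/(H\Delta^2)\}$, with $\kappa=P$ if $H=0$, and let $N_r=\{a:G_a\le9\varepsilon_r\}$. With probability at least $1-\delta$, GPGapR returns a pairwise correct set and

$$\tau\le2+C\min\Bigg\{V^2H\ln\frac{\kappa r^*}{\delta},\ \ \sum_{r=1}^{r^*}D_{N_r}(\rho_r)\Big(1+\frac{R^2}{\varepsilon_r^2}\ln\frac{Pr^*}{\delta}\Big)\Bigg\}.\tag{6}$$

The first term is omitted when $V=\infty$. If the kernel is normalized so that $\max_ik(z_i,z_i)=1$, the second term is at most $Cu$ for every $u$ satisfying (1).

The proof is in Appendix A.2. We always have $H\le2/\Delta^2$. So the first term replaces the sum over $n$ points in (1) by its largest summand, and the information gain by a logarithm. Moreover, $H$ is much smaller than $\Delta^{-2}$ when moving one value forces many similar points to move with it.

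**Proposition 4.3** (Query complexity of GPGapR). Let $\varepsilon>0$ and $\Lambda=\ln(eB/\varepsilon)$.

(a) With $D=D_N(\varepsilon/(64B))$ and $P=P_N(\varepsilon/(64B))$, every run satisfies

$$\tau\le2+C\min\Big\{\frac{V^2}{\varepsilon^2}\ln\frac{1+D}{\delta},\ \ D\Big(\Lambda+\frac{R^2}{\varepsilon^2}\ln\frac P\delta\Big)\Big\}.$$

(b) For the linear kernel on the unit ball of $\mathbb R^d$, $D_{\mathcal Z}(\rho)=d$ for $\rho\le1$. For the RBF kernel and all sufficiently small $\rho$,

$$c'\ln^{d/2}(1/\rho)\le D_{\mathcal Z}(\rho)\le C'\ln^d(1/\rho).$$

(c) Let $k$ be the RBF kernel, and let the features be i.i.d. with a density at least $p_0>0$ on $[0,1]^d$. Outside an event of probability $C'\Lambda^{2d}\exp(-c'n/\Lambda^{2d})$ over the features, for every $m$ and every admissible game, the bound (6) is at most

$$2+C'\,\frac{V^2\Lambda^{2d}}{n\,\varepsilon^2}\Big(\Lambda+\ln\frac1\delta\Big).$$

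Outside the same event, if $B/\varepsilon\ge C'$, the instance $f=0$ has $H_{B/8}\ge1/(4n\varepsilon^2)$.

The proof is in Appendix A.3.

### 4.2 Lower bounds for arbitrary utility queries

The following bounds hold for randomized algorithms that may query any subsets adaptively.

**Theorem 4.4** (Lower bound for each instance). Let $V\le R$ and $\delta\le1/64$. Fix any kernel, features, $m$ and $\varepsilon$. Fix $f$ with $\|f\|_k\le B/2$ whose values $\varphi$ satisfy $\Delta>0$, $|\sum_i\varphi_i|\le V$ and $\|\varphi\|_2\le V/64$. Suppose $V^2H_{B/8}\ge C$ and $n\ge C\ln(V^2H_{B/8}/\delta)$.

Then for every pairwise $\delta$-correct algorithm, there is an admissible game with values exactly $\varphi$ on which, with probability at least $1/8$,

$$\tau>c\,V^2H_{B/8}\ln(1/\delta).$$

The proof is in Appendix A.4. The conditions on $\varphi$ are mild, since every game with values in $[0,V]$ has $|\sum_i\varphi_i|\le V$ and $\|\varphi\|_2\le3V$ by Lemma A.1. Some condition on $n$ is necessary, because $2^n$ queries always suffice.

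For $\delta\le1/(\kappa r^*)$, Theorems 4.2 and 4.4 differ only in universal constants, one of which multiplies the radius in $H_b$. In particular, no pairwise $\delta$-correct algorithm for the norm bound $4096B$ improves on (6) by more than a constant on any of these instances.

The next result shows that the dependence on the dimension is necessary, even for the weaker notion of correctness.

**Theorem 4.5** (Lower bound for each kernel). Let $\varepsilon>0$ and $\delta\le1/64$. Let $Q\ge2$ be an integer with $Q+2\le D_{\mathcal Z}(16\varepsilon/B)$. In each case below, there are $n$ features for which every $\delta$-correct algorithm satisfies the stated bound, with probability at least $1/8$, on some admissible game.

(a) If $V\le R$, $\ \varepsilon^2\min(m,n-m)\le cV^2$ and $n\ge\max\{4Q,\,C\ln(V/(\varepsilon\delta))\}$, then

$$\tau>c\,V^2\varepsilon^{-2}\ln(Q/\delta).$$

(b) If $V=\infty$ and $\varepsilon\le cR$, then for every $m$ and infinitely many $n$,

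$$\tau>c\,R^2\varepsilon^{-2}\,Q\ln(1/\delta).$$

The proof is in Appendix A.5. Part (a) matches the first term of Proposition 4.3(a), up to a constant in the scale of $D$. In its range, for large $n$ and $B/\varepsilon$, the minimax query complexity is therefore

$$\Theta\Big(\frac{V^2}{\varepsilon^2}\ln\frac d\delta\Big)\ \text{ (linear kernel, }d\ge4),\qquad\Theta\Big(\frac{V^2}{\varepsilon^2}\Big(d\ln\ln\frac B\varepsilon+\ln\frac1\delta\Big)\Big)\ \text{ (RBF kernel)}.$$

Part (b) shows that sub-Gaussian marginal contributions alone cannot give these rates.

Finally, take $V=R=1$, i.i.d. features and $B,\varepsilon\asymp1/n$, with $B/\varepsilon$ a large constant. For $e^{-cn}\le\delta\le1/64$, Proposition 4.3(c) and Theorem 4.4 show that the complexity is $\Theta(n\ln(1/\delta))$, as in Table 1.

## 5 Conclusion and Limitation

Combining sample reuse with a kernel makes the cost of top-$m$ identification logarithmic in the effective dimension for bounded utilities. At high confidence, the cost of an instance is governed by the modulus (5).

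Some gaps remain. On a given instance, our bounds differ by $\ln(\kappa r^*)$ at moderate confidence, and by a constant in the radius of $H_b$. We do not determine the optimal rate when $R\ll V<\infty$. The hard games are admissible, but need not arise from a natural learning algorithm. We count only model trainings, have not optimized constants, and report no experiments.

## A Proofs for the Theoretical Results

Write $s=|S|$ and $a(S)=\sum_{i\in S}a_i$. Let $\mathbb E_s$ denote the average over subsets of size $s$. Collecting the coefficient of each $U(S)$ in the SV gives

$$\varphi(U)=\frac{U(N)-U(\emptyset)}n\mathbf 1+\sum_{0<|S|<n}U(S)\chi_S,\qquad\chi_S=\frac{n}{s(n-s)\binom ns}\Big(\mathbf 1_S-\frac sn\mathbf 1\Big).\tag{7}$$

Hence, for $a\perp\mathbf 1$,

$$a^\top\varphi(U)=\sum_{s=1}^{n-1}\frac{n}{s(n-s)}\,\mathbb E_s[U(S)a(S)].\tag{8}$$

### A.1 Proof for Theorem 4.1

We first prove three lemmas.

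**Lemma A.1.** If $a\perp\mathbf 1$, then $\mathbb E[a^\top X]=a^\top\varphi$ and $\mathbb E[(a^\top X)^2]\le5V^2\|a\|_2^2$. In particular, $|a^\top\varphi|\le\sqrt5V\|a\|_2$.

*Proof.* We have $\mathbb E_s[a(S)]=0$ and $\mathbb E_s[a(S)^2]=\frac{s(n-s)}{n(n-1)}\|a\|_2^2$. The first identity and (8) give the mean. The second bounds the second moment by $\frac{V^2}4w_n^2\frac n{n-1}\|a\|_2^2$. Finally, convexity gives $w_n\le\int_0^n(y(n-y))^{-1/2}dy=\pi$, and $\pi^2/2\le5$. $\square$

**Lemma A.2.** The estimate (4) uses at most $225V^2t\ln(1/\delta')$ sketches. With probability at least $1-\delta'$, its error is at most $2W_t(i,j)$.

*Proof.* Write $W=W_t(i,j)$. Since $\bar K\mathbf 1=0$, we have $a\perp\mathbf 1$. Also $x-a=(I+tB^2\bar K)^{-1}x$. Diagonalizing $\bar K$ gives

$$\|a\|_2^2\le tW^2,\qquad B^2(x-a)^\top\bar K(x-a)\le W^2.$$

The error equals $(\hat\mu-a^\top\varphi)-(x-a)^\top(\varphi-\varphi^0)$. As $\varphi_l-\varphi_l^0=\langle f,\bar\psi_l\rangle_k$, the second term is at most $W$ in absolute value.

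If $5V^2t\le1$, then $|\hat\mu-a^\top\varphi|=|a^\top\varphi|\le W$ by Lemma A.1. Otherwise each block average has variance at most $W^2/4$, so it deviates by more than $W$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $\delta'$. In this case there are at most $9\ln(1/\delta')$ blocks, each of size at most $25V^2t$. $\square$

**Lemma A.3** (Core sets). For every $A\subseteq N$ and $\rho>0$, there is $\mathcal C\subseteq A$ with $|\mathcal C|\le4D_A(\rho)$ such that every $i\in A$ has a representation

$$\psi_i=\sum_{j\in\mathcal C}a_j\psi_j+\omega,\qquad\|a\|_2^2+\rho^{-2}\|\omega\|_k^2\le3.$$

*Proof.* Put $D=D_A(\rho)$, and let $K_{\mathcal I}$ be the kernel matrix of a subset $\mathcal I$. Adding a vector multiplies a Gram determinant by its squared distance from the span of the others. Choose $\mathcal I\subseteq A$ to maximize $\det(K_{\mathcal I}/\rho^2)$, where the empty determinant is 1. Removing a point cannot increase this quantity, so $|\mathcal I|\le D$. Adding one cannot increase it either, so every $\psi_i$ with $i\in A$ is within $\rho$ of a fixed subspace of dimension at most $D$.

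Next choose $\mathcal C\subseteq A$ to maximize $4^{-|\mathcal C|}\det(I+K_{\mathcal C}/\rho^2)$. The matrix here is the Gram matrix of the vectors $(e_j,\psi_j/\rho)$. For $i\in A\setminus\mathcal C$, maximality gives

$$1+\min_a\Big(\|a\|_2^2+\rho^{-2}\big\|\psi_i-\textstyle\sum_{j\in\mathcal C} a_j\psi_j\big\|_k^2\Big)\le4.$$

For $i\in\mathcal C$, take $a=e_i$.

It remains to bound $q=|\mathcal C|$. Suppose $q>D$, and let $\lambda_1\ge\dots\ge\lambda_q$ be the eigenvalues of $K_{\mathcal C}/\rho^2$. The subspace above shows that $\sum_{l>D}\lambda_l\le q$. Maximality under removal shows that each diagonal entry of $(I+K_{\mathcal C}/\rho^2)^{-1}$ is at most $1/4$. By Cauchy–Schwarz,

$$\frac q4\ge\sum_{l>D}\frac1{1+\lambda_l}\ge\frac{(q-D)^2}{2q}.$$

Thus $q-D\le q/\sqrt2$, which implies $q\le4D$. $\square$

*Proof of Theorem 4.1.* **Accuracy of the scores.** The family of estimators $\hat G_r(i,o)$ is fixed before any query. In round $r$ their failure probabilities sum to at most $\frac{\delta_r}5\cdot\frac{\pi^2}6(1+\frac{\pi^2}6)\le\delta_r$. Also $|\varphi_i-\varphi_{p_r(i)}|\le B\rho_r=\alpha_r$. So if no estimator fails, each sketch score is within $11\alpha_r\le\varepsilon_r$ of $\varphi_i-\varphi_o$, whichever anchor is chosen.

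Conditionally on the past, the noise in a marginal score is $R\sqrt{3/q_r}$-sub-Gaussian. With probability at least $1-\delta_r$, it is at most $\varepsilon_r/2$ for all representatives. The bias is at most $(1+\sqrt3)\alpha_r\le\varepsilon_r/2$.

Since $2\sum_r\delta_r\le\delta$, the following event $\mathcal G$ has probability at least $1-\delta$: in every round, the scores are within $\varepsilon_r$ of the values after a common shift. On $\mathcal G$, the same is true of their order statistics.

**Decisions on $\mathcal G$.** Suppose that so far only indices at most $m$ have been accepted and only larger indices discarded. Then $A_r$ contains exactly $m_r$ indices at most $m$. A newly accepted point has value strictly above the $(m_r+1)$-th largest value in $A_r$, so its index is at most $m$. Discarding is symmetric. By induction, a return before round $\bar r$ gives $\{1,\dots,m\}$.

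Now let $S$ be returned in round $\bar r$, and take $i\in S$ and $j\notin S$. If $i\le m<j$, there is nothing to prove. If $j\le m<i$, both points were undecided and $\hat\varphi_i\ge\hat\varphi_j$, so $\varphi_i\ge\varphi_j-2\varepsilon_{\bar r}\ge\varphi_j-\varepsilon$. The remaining cases reduce to this one:

- If $i,j>m$, some $j'\le m$ lies outside $S$, and $\varphi_i\ge\varphi_{j'}-\varepsilon\ge\varphi_j-\varepsilon$.
- If $i,j\le m$, some $i'>m$ lies in $S$, and $\varphi_i\ge\varphi_{i'}\ge\varphi_j-\varepsilon$. $\square$

### A.2 Proof for Theorem 4.2

The next lemma shows that few points can be hard to estimate from sketches.

**Lemma A.4.** For $i\in Z_r$,

$$h_r(i)\le\alpha_r^{-2}\min\Big\{\frac14,\ \frac{5D_N(\rho_r)}{\mathrm{rk}_r(i)}\Big\}.$$

*Proof.* By (3), $W_t(i,0)\le t^{-1/2}$, which gives the first bound. For the second, we may assume $h_r(i)>0$. Take $0<t<h_r(i)$ and $J=\lceil1/(t\alpha_r^2)\rceil$. The first bound gives $J\le5/(4t\alpha_r^2)$.

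Remove from $Z_r$ a core set at scale $\rho_r$, then a core set of what remains, and so on, $J$ times. Let $j$ be a surviving point. For each removed set $\mathcal C$ and every $g$, Lemma A.3 and Cauchy–Schwarz give

$$g_j^2\le3\Big(\sum_{l\in\mathcal C}g_l^2+\rho_r^2\|g\|_k^2\Big).$$

The removed sets are disjoint, so averaging over them gives

$$g_j^2\le3\big(J^{-1}\|g\|_N^2+\rho_r^2\|g\|_k^2\big)\le3\alpha_r^2\big(t\|g\|_N^2+B^{-2}\|g\|_k^2\big).$$

Hence $h_r(j)\le t<h_r(i)$. Every point of rank at most $\mathrm{rk}_r(i)$ was therefore removed, and

$$\mathrm{rk}_r(i)\le4JD_N(\rho_r)\le\frac{5D_N(\rho_r)}{t\alpha_r^2}.$$

Let $t$ increase to $h_r(i)$. $\square$

We also use the following inequality, valid because $\ln(y/\delta_r)/y$ decreases for $y\ge1$:

$$\min(1,\kappa/y)\ln(y/\delta_r)\le\ln(\kappa/\delta_r)\qquad(y,\kappa\ge1).\tag{9}$$

*Proof of Theorem 4.2.* **Total cost.** In any finite run, with $r$ ranging over the executed rounds,

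$$\tau\le2+2\min\Big\{\max_rT_r,\ \sum_rM_r\Big\}.\tag{10}$$

Indeed, sketches are shared, so their total cost is a single $T_r$ with $T_r\le M_1+\dots+M_r$. If $r'$ is the last round that uses marginal scores, their total cost is at most $M_1+\dots+M_{r'}<T_{r'}$.

**Undecided points.** Work on $\mathcal G$. The $(m_r+1)$-th largest value in $A_r$ is at most $\varphi_{m+1}$, and the $m_r$-th is at least $\varphi_m$. So round $r$ decides every point with $G_a>4\varepsilon_r$. Since all gaps are at most $2B$, every executed round has

$$G_a\le8\varepsilon_r\quad\text{for all }a\in A_r.$$

It also has $\varepsilon\le4\varepsilon_r$. Hence $\Delta\le8\varepsilon_r$, which gives $r\le r^*$ and $\alpha_r\ge\Delta/128$.

**Marginal scores.** We have $G_{p_r(i)}\le G_i+\alpha_r$, whether or not $i$ and $p_r(i)$ lie on the same side of $m$. So $Y_r\subseteq N_r$ and $|\mathcal C_r|\le4D_{N_r}(\rho_r)$. Since $|Z_r|\le P$ and $1/\delta_r\le8r^2/\delta$, the sum $\sum_rM_r$ is at most a constant times the second term of (6).

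**Sketch scores.** Put $t^*=512^2H$. We claim that

$$W_{t^*}(i,j)\le\Delta_{ij}/512\qquad(i\le m<j).$$

Otherwise some $g$ feasible in (3) has $g_j-g_i=\beta\Delta_{ij}$ with $\beta>1/512$. Then $g/\beta$ is feasible in (5) with $b=512B$. So $H>0$ and $H\ge\beta^2/\|g\|_N^2\ge\beta^2t^*>H$, a contradiction.

For undecided $i\le m<j$, we have $\Delta_{ij}\le\max(\varepsilon,G_i+G_j)\le16\varepsilon_r$, and so $W_{t^*}(i,j)\le\alpha_r/2$. The set $A_r$ contains indices on both sides of $m$, so its $W_{t^*}$-diameter is at most $\alpha_r$. As $W_{t^*}(i,p_r(i))\le\alpha_r$, the diameter of $Y_r$ is at most $3\alpha_r$.

If $H=0$, any anchor in $Y_r$ gives $T_r=0$. Otherwise note that $5D/(t^*\alpha_r^2)\le D/(H\Delta^2)$ and that all ranks are at most $P$. There are two cases.

(a) Every $i\in Y_r$ has $h_r(i)>t^*$. By Lemma A.4, all ranks in $Y_r$ are at most $\kappa$. Any anchor $o\in Y_r$ has $t_r(i,o)\le t^*$ for all $i\in Y_r$.

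(b) Some $j\in Y_r$ has $h_r(j)\le t^*$. The triangle inequality gives $W_{t^*}(i,0)\le5\alpha_r$ on $Y_r$. With anchor $0$, Lemma A.4 gives

$$t_r(i,0)\le\min\{t^*,h_r(i)\}\le t^*\min\{1,\kappa/\mathrm{rk}_r(i)\}.$$

In both cases, Lemma A.2 and (9) yield $T_r\le CV^2H\ln(\kappa/\delta_r)$. Together with (10), this proves (6).

**Comparison with (1).** Let $\Gamma=\sum_a\max(\varepsilon,G_a)^{-2}$. If $a\in N_r$ and $r\le r^*$, then $\varepsilon_r\ge\max(\varepsilon,G_a)/9$. Use $D_{N_r}(\rho_r)\le|N_r|$ and $1\le B^2/\varepsilon_r^2$, and sum a geometric series for each $a$. The second term of (6) is then at most

$$C\big(B^2+R^2\ln(nr^*/\delta)\big)\Gamma.$$

Any $u$ satisfying (1) has

$$u-1\ge12\big(B^2+2R^2(\gamma_u+1+\ln(1/\delta))\big)\Gamma\ge\max\{3n,\,12B^2/\Delta^2\}.$$

The GP noise parameter of Lin et al. is at most 3. Repeatedly observing a point with $k(z_i,z_i)=1$ therefore shows that $\gamma_u\ge\frac12\ln(1+(u-1)/3)$. Thus $\ln(nr^*)\le C(1+\gamma_u)$, and the second term is at most $Cu$. $\square$

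### A.3 Proof for Proposition 4.3

*Proof of (a).* Every executed round has $\varepsilon_r\ge2^{\bar r-r}\varepsilon/4$ and $1/\delta_r\le8(\bar r-r+1)^2/\delta$. In particular, $\rho_r\ge\varepsilon/(64B)$. With anchor $0$ we have $t_r(i,0)\le h_r(i)$, so Lemmas A.2 and A.4 and (9) give

$$T_r\le CV^2\varepsilon_r^{-2}\ln\frac{1+D}{\delta_r}\le CV^2\varepsilon^{-2}\ln\frac{1+D}\delta.$$

Also $M_r\le CD(1+R^2\varepsilon_r^{-2}\ln(P/\delta_r))$ and $\bar r\le C\Lambda$. Sum the latter bound over $r$ and apply (10). $\square$

*Proof of (b).* The linear case follows by taking an orthonormal basis.

In general, points $y_1,\dots,y_q$ satisfy the condition defining $D_{\mathcal Z}(\rho)$ exactly when there are *dual functions* $g^{(l)}$ with $g^{(l)}(y_j)=\mathbb 1\{l=j\}$ and $\|g^{(l)}\|_k\le1/\rho$.

For the RBF kernel, $\|\psi(z)-\psi(z')\|_k\le\|z-z'\|_2/\ell$. Hence $P_{\mathcal Z}(\rho)\le(C'/\rho)^d$ for $\rho\le1$. By the reproducing property, a directional derivative of $g$ of order $L$ is at most $\|g\|_k\sqrt{(2L-1)!!}/\ell^L$ in absolute value. The Taylor remainder on the cube is thus at most $\|g\|_k(2d/\ell^2)^{L/2}/\sqrt{L!}$. Consequently, for $0<\beta\le1$,

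$$g\text{ is uniformly within }\beta\|g\|_k\text{ of a polynomial of degree at most }C'\ln(e/\beta).\tag{11}$$

Let $q=D_{\mathcal Z}(\rho)\le(C'/\rho)^d$. Approximate each dual function within $1/(2q)$ by a polynomial of degree at most $L\le C'\ln(e/\rho)$. The matrix of their values at the $y_j$ is strictly diagonally dominant. The polynomials are therefore linearly independent, and $q\le(L+1)^d$.

For the lower bound, take a grid of spacing $\beta\le1$. For a grid point $y$, the function $\prod_j\operatorname{sinc}(\pi(z_j-y_j)/\beta)$ equals 1 at $y$ and vanishes at all other grid points. Its Fourier transform has modulus $\beta^d$ on $[-\pi/\beta,\pi/\beta]^d$ and vanishes elsewhere. The squared RBF norm is at most $C'\int|\hat g(\omega)|^2e^{\ell^2\|\omega\|_2^2/2}d\omega$, which here is at most $C'e^{d\ell^2\pi^2/(2\beta^2)}$. Choose $\beta=C'/\sqrt{\ln(1/\rho)}$ to make this at most $\rho^{-2}$. $\square$

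*Proof of (c).* By (11), there is an integer $1\le L\le C'\Lambda$ such that every $g$ with $\|g\|_k\le512B$ is within $\varepsilon/20$ of a polynomial of degree at most $L$. Partition the cube into cells of side $\beta=1/(10dL^2)$. By the Chernoff bound, all cells contain at least $np_0\beta^d/2$ points, except with probability $\beta^{-d}e^{-np_0\beta^d/8}$.

Let $g$ be feasible for $H_{512B}$, let $p$ be its approximating polynomial, and put $M=\|g\|_\infty\ge\varepsilon/2$. Then $\|g-p\|_\infty\le M/10$. Markov's polynomial inequality gives $\|\partial_jp\|_\infty\le2L^2\|p\|_\infty\le2.2L^2M$. On a cell containing a maximizer of $|g|$, we therefore have

$$|g|\ge M-0.2M-2.2\,d\beta L^2M\ge M/2\ge\varepsilon/4.$$

So $\|g\|_N^2\ge np_0\beta^d\varepsilon^2/32$, and $H\le C'\Lambda^{2d}/(n\varepsilon^2)$. Since $\ln(Pr^*)\le C'\Lambda$, the upper bound follows.

For the last claim, let $g=\psi(\mathbf 0)-\lambda\psi(\mathbf 1)$, with $\lambda$ chosen so that $\sum_ig_i=0$. The kernel is bounded below on the cube, so $\|g\|_k\le C'$. The ratio $k(\mathbf 0,z)/k(\mathbf 1,z)$ differs by at least $c'$ between the cells at these two corners, and both cells contain data. Hence $\max_i|g_i|\ge c'$.

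Rescale $g$ so that $\max_i|g_i|=2\varepsilon$. Then $\|g\|_k\le C'\varepsilon\le B/8$. The values sum to zero, so two of them differ by at least $2\varepsilon$. By the triangle inequality, some $i\le m<j$ have $|g_i-g_j|\ge\varepsilon$. For $f=0$ every $\Delta_{ij}$ equals $\varepsilon$, so $g$ or $-g$ is feasible in (5). Finally, $\|g\|_N^2\le4n\varepsilon^2$. $\square$

### A.4 Proof for Theorem 4.4

Rescale so that $V=1$. We need deterministic games that look like noise, but whose values lie *exactly* in the RKHS ball. Let $n\ge4$ and $\mathcal M=\{S:n/4\le|S|\le3n/4\}$.

**Lemma A.5.** For every $v\perp\mathbf 1$, there is a game $F_v$ supported on $\mathcal M$ with $\varphi(F_v)=v$ and $\|F_v\|_\infty\le8\|v\|_2$.

*Proof.* Let $a\perp\mathbf 1$ be a unit vector and $n/4\le s\le n/2$. Generate a uniform subset of size $s$ by drawing $s$ random disjoint pairs $(i_l,j_l)$ and choosing one point from each by a fair coin. Put $Y=\sum_l(a_{i_l}-a_{j_l})^2/4$. Then $Y\le1/2$ and $\mathbb EY=s/(2(n-1))\ge1/8$.

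Given the pairs, $a(S)$ is a constant plus a sum of random signs whose squared coefficients add up to $Y$. By symmetry, the constant cannot decrease the expected absolute value. Khintchine's inequality states that $\mathbb E|\sum_l\pm d_l|\ge(\sum_ld_l^2/2)^{1/2}$ (Szarek, 1976). Hence

$$\mathbb E_s|a(S)|\ge\mathbb E\sqrt{Y/2}\ge\mathbb EY\ge1/8.$$

Taking complements extends this to $s\le3n/4$.

At least $n/4$ sizes occur in $\mathcal M$, and each has weight at least $4/n$ in (8). So the game $F=\mathbb 1_{\mathcal M}\operatorname{sign}(a(\cdot))$ has $a^\top\varphi(F)\ge1/8$. The value vectors of games supported on $\mathcal M$ with $\|F\|_\infty\le1$ form a compact convex subset of $\mathbf 1^\perp$. Its support function is at least $1/8$ on unit vectors, so it contains the ball of radius $1/8$. $\square$

**Lemma A.6.** Let $\mu$ be a game with values in $[0,1]$, and with values in $[1/4,3/4]$ on $\mathcal M$. Obtain $U^0$ by replacing each $\mu(S)$, $S\in\mathcal M$, with an independent Bernoulli variable of the same mean.

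There is a random game $U$ with values in $[0,1]$ that always satisfies $\varphi(U)=\varphi(\mu)$. Moreover, for every algorithm, its runs on $U$ and $U^0$ agree through the first $T$ queries, except with probability

$$\zeta=(T+5120n)2^{-n/6}.$$

*Proof.* Put $\eta=2^{-n/6}$. For $n/4\le s\le n/2$, concavity of $s\ln(n/s)$ gives $\binom ns\ge(n/s)^s\ge2^{n/2}$. At most $3n/4$ sizes occur in $\mathcal M$, so

$$\beta:=\sum_{S\in\mathcal M}\|\chi_S\|_2^2=\sum_{n/4\le s\le3n/4}\frac{n}{s(n-s)\binom ns}\le4\eta^3.$$

Form a hidden set $\mathcal E\subseteq\mathcal M$ by including each subset independently with probability $\eta$. Let $U^1$ equal $\mu$ on $\mathcal E$ and $U^0$ elsewhere. By (7), the error $v=\varphi(\mu)-\varphi(U^1)$ is orthogonal to $\mathbf 1$ and has $\mathbb E\|v\|_2^2\le\beta/4$.

We repair this error on $\mathcal E$. Let $b_1,\dots,b_{n-1}$ be an orthonormal basis of $\mathbf 1^\perp$, and let $F_l'=F_{b_l}\mathbb 1_{\mathcal E}/\eta$. Then $\mathbb E\|\varphi(F_l')-b_l\|_2^2\le64\beta/\eta$. By Markov's inequality, the bounds

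$$\|v\|_2\le\frac{\eta}{64\sqrt n},\qquad\sum_l\|\varphi(F_l')-b_l\|_2^2\le\frac14$$

hold except with probability $1024n\beta/\eta^2+256n\beta/\eta\le5120n\eta$. If either fails, set $U=\mu$.

Otherwise, the map $x\mapsto\sum_lx_l\varphi(F_l')$ is within $1/2$ of an isometry onto $\mathbf 1^\perp$. So some $x$ with $\|x\|_2\le2\|v\|_2$ is mapped to $v$. Set $U=U^1+\sum_lx_lF_l'$. The correction is supported on $\mathcal E$ and has absolute value at most $8\sqrt n\|x\|_2/\eta\le1/4$. Hence $U$ has the required range and values.

In this case $U=U^0$ outside $\mathcal E$. The run on $U^0$ is independent of $\mathcal E$, so its first $T$ queries meet $\mathcal E$ with probability at most $T\eta$. $\square$

**Change of measure.** Fix $u\in\mathbb R^n$ with $\|u\|_2\le1/64$ whose sum $\bar u$ satisfies $|\bar u|\le1$. For $v\perp\mathbf 1$ with $\|v\|_2\le1/64$, define

$$\mu_v(S)=\frac12+\frac{\bar u}2\big(\mathbb 1\{S=N\}-\mathbb 1\{S=\emptyset\}\big)+F_{u-\bar u\mathbf 1/n}(S)+F_v(S).$$

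This game has values $u+v$ and satisfies the conditions of Lemma A.6. Let $\mathbb P_v$ be the law of the algorithm's randomness and first $T$ answers on its Bernoulli version. Under $\mathbb P_v$, probabilities are within $\zeta$ of those on a random game in $[0,1]$ with values exactly $u+v$.

Bernoulli laws with means $p,q\in[1/4,3/4]$ have divergence at most $16(p-q)^2/3$. Repeated queries and queries outside $\mathcal M$ contribute nothing. The chain rule gives

$$\max\{\mathrm{KL}(\mathbb P_0\|\mathbb P_v),\ \mathrm{KL}(\mathbb P_v\|\mathbb P_0)\}\le342\,T\|v\|_2^2.\tag{12}$$

By data processing, for any two laws and any event $E$,

$$\mathbb P(E)\ge\tfrac13\ \text{ and }\ \mathbb P'(E)\le q\quad\Longrightarrow\quad\mathrm{KL}(\mathbb P\|\mathbb P')\ge\tfrac13\ln\tfrac1{8q}.\tag{13}$$

*Proof of Theorem 4.4.* Write $H=H_{B/8}$. Let $g$ attain (5) at the pair $i\le m<j$, and let $v=(4g_a)_{a\in N}$. Then $\|v\|_2^2=16/H\le64^{-2}$ and $\|f\pm4g\|_k\le B$.

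We claim that no set $S$ is pairwise correct for both $\varphi+v$ and $\varphi-v$. Such a set would satisfy

$$|v_a-v_b|\le\varphi_a-\varphi_b+\varepsilon\qquad(a\in S,\ b\notin S).$$

If $S$ contains exactly one of $i,j$, apply this inequality directly. If it contains both, compare each with some $b\le m$ outside $S$, for which $\varphi_b\ge\varphi_j$. If it contains neither, compare each with some $a>m$ in $S$, for which $\varphi_a\le\varphi_i$. In every case

$$|v_i-v_j|\le\varphi_i-\varphi_j+2\varepsilon\le3\Delta_{ij},$$

which contradicts $v_j-v_i\ge4\Delta_{ij}$.

Take $u=\varphi$ and $T=\lfloor cH\ln(1/\delta)\rfloor$. The condition on $n$ ensures $\zeta\le\delta$. Suppose the conclusion fails. Then $\mathbb P_0(\tau\le T)\ge7/8-\delta\ge2/3$.

Let $E_\pm$ be the event that $\tau\le T$ and the output is not pairwise correct for $\varphi\pm v$. By the claim, one of these events has $\mathbb P_0$-probability at least $1/3$. Correctness gives $\mathbb P_{\pm v}(E_\pm)\le2\delta$. By (12) and (13),

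$$342\cdot16\,\frac TH\ge\frac13\ln\frac1{16\delta}\ge\frac19\ln\frac1\delta.$$

This is false for a sufficiently small $c$. $\square$

### A.5 Proof for Theorem 4.5

Choose points $y_+,y_-,y_1,\dots,y_Q$ with dual functions of norm at most $B/(16\varepsilon)$. Any assignment of values to these points, with absolute sum at most $16\varepsilon$, extends to a function of norm at most $B$.

*Proof of (a).* Rescale so that $V=1$, and let $m'=\min(m,n-m)$. The dataset has $m'-1$ copies of $y_+$, one copy of each $y_l$, and $n'=n-m'+1-Q\ge n/4$ copies of $y_-$.

Let $u^{(l)}$ equal $2\varepsilon$ on $y_l$ and the copies of $y_+$, equal $-2\varepsilon m'/n'\ge-4\varepsilon$ on the copies of $y_-$, and vanish elsewhere. If $m>n/2$, negate all these vectors. Each sums to zero, has squared length at most $12\varepsilon^2m'\le64^{-2}$, and comes from a function of norm at most $B$. Each has a unique correct set $S_l$, and these sets are distinct.

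Apply the construction of Appendix A.4 with $u=u^{(1)}$ and $v_l=u^{(l)}-u^{(1)}$, so that $\|v_l\|_2^2=8\varepsilon^2$ for $l\ge2$. Let $T=\lfloor c\varepsilon^{-2}\ln(Q/\delta)\rfloor$. Again $\zeta\le\delta$.

Let $E_l$ be the event that $S_l$ is returned within $T$ queries. If the conclusion fails, then $\mathbb P_{v_l}(E_l)\ge7/8-2\delta\ge1/3$ for every $l$. Correctness gives $\sum_{l\ge2}\mathbb P_0(E_l)\le2\delta$, so some $l\ge2$ has $\mathbb P_0(E_l)\le4\delta/Q$. By (12), (13) and $Q/\delta\ge128$,

$$342\cdot8\,\varepsilon^2T\ge\frac13\ln\frac Q{32\delta}\ge\frac2{21}\ln\frac Q\delta.$$

This is false for a sufficiently small $c$. $\square$

*Proof of (b).* **The games.** The dataset has $m-1$ copies of $y_+$, one copy of each $y_l$, and $J^2$ copies of $y_-$, where $J$ is large. Let $\sigma=c_0R$ for a small universal $c_0$. We may assume $\varepsilon\le\sigma$.

In $\mathbb R^Q$, put $\theta^{(1)}=2\varepsilon e_1$ and $\theta^{(l)}=2\varepsilon e_1+4\varepsilon e_l$ for $l\ge2$. Under hypothesis $l$, draw $\xi_1,\dots,\xi_J$ independently from $\mathcal N(\theta^{(l)},\sigma^2I)$, and let $\xi_0=0$.

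Let $w(s)$ be proportional to $|\sin(\pi s/J)|$, with average 1 over $s\in\{0,\dots,J^2\}$. The normalizing factor tends to $\pi/2$, so it is at most 2 for large $J$. Suppose $S$ contains $s_+$ copies of $y_+$ and $s$ copies of $y_-$, and let $x\in\{0,1\}^Q$ indicate its other members. Define

$$U(S)=4\varepsilon s_++w(s)\,x^\top\xi_{\lceil s/J\rceil}.$$

**Their values.** In a random ordering, the number of copies of $y_-$ that precede $y_j$ is uniform on $\{0,\dots,J^2\}$. So $y_j$ has value $J^{-1}\sum_{b=1}^J\xi_{b,j}$, which tends in probability to $\theta^{(l)}_j$. Each copy of $y_+$ has value $4\varepsilon$. By symmetry and $w(J^2)=0$, the copies of $y_-$ share equally the negative of the total value of the $y_j$. Their common value tends to zero.

With probability tending to 1, the norm condition therefore holds, and the unique correct set $S_l$ consists of $y_l$ and the copies of $y_+$.

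**Their marginal contributions.** For $y_+$ these are constant. For $y_-$ they are at most $2\pi\max_b\|\xi_b\|_1/J$ in absolute value, because $w(s)=0$ whenever the block index changes between $s$ and $s+1$. This bound tends to zero in probability.

For $y_j$, the marginal contribution is $Y=w(s)\xi_{\lceil s/J\rceil,j}$. Since $|\theta_j^{(l)}|\le4\sigma$, we have $\mathbb E\exp(\xi_{1,j}^2/(10\sigma)^2)<2$. By the law of large numbers, the average of $\exp(Y^2/(20\sigma)^2)$ over $s$ is at most 2 with probability tending to 1. This moment bound implies that the centered variable is $C\sigma$-sub-Gaussian (Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8).

Thus, for small $c_0$ and all large $J$, the game is admissible and has unique correct set $S_l$ with probability at least $1-\delta$ under each hypothesis $l$.

**Information per query.** Let $T=\lfloor cR^2\varepsilon^{-2}Q\ln(1/\delta)\rfloor$, and let $\mathbb P_l$ be the law of the run through $T$ queries under hypothesis $l$. A query reveals at most one linear measurement of one $\xi_b$. Orthogonalize it against the earlier measurements of that $\xi_b$. It then either reveals nothing new, or reveals a fresh $\mathcal N(a^\top\theta^{(l)},\sigma^2)$ variable, where the unit vector $a$ is determined by the past. Since $\sum_la_l^2=1$, the chain rule gives

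$$\sum_{l=2}^Q\mathrm{KL}(\mathbb P_1\|\mathbb P_l)\le\frac{8\varepsilon^2T}{\sigma^2}.$$

Let $E$ be the event that $S_1$ is returned within $T$ queries. If the conclusion fails, then $\mathbb P_1(E)\ge7/8-2\delta\ge1/3$, while $\mathbb P_l(E)\le2\delta$ for $l\ge2$. By (13), the sum above is at least $\frac{Q-1}9\ln(1/\delta)$. This is a contradiction for a sufficiently small $c$. $\square$
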